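\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\Var{\operatorname{Var}}
\def\TV{d_{TV}}
\def\bc{\mathbf{c}}
\def\F{\mathcal{F}}
\def\T{\mathbb{T}}
\def\Ot{\widetilde{O}}
\def\eps{\varepsilon}

\begin{document}
\title{How Many Layers Does a Graph Convolutional Network Need to Distinguish Random Graph Models?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the exact number of message passing layers needed to distinguish a stochastic block model with equal expected degrees from an Erd\H{o}s--R\'enyi graph, as a function of the number of vertices $n$ and the average degree $d$. Apart from logarithmic windows at the transitions, the answer is one layer for $d$ above $n^{1/2}$, two for $d$ between $n^{1/4}$ and $n^{1/2}$, and three for smaller powers of $n$. For $d=(\log n)^\alpha$ it is $\lceil 1/\alpha+5/2\rceil$. With this many layers, the output of an untrained graph convolutional network of embedding dimension one admits a test with vanishing error. With one layer fewer, every test based on any message passing network without vertex identifiers has error $1/2-o(1)$. The lower bound allows arbitrary width, weights, nonlinearities and numerical precision. Below $n^{1/4}$, the same depths apply to every pair of distinct block models of this kind. To prove the lower bounds, we show that the full lists of Weisfeiler--Leman colors in the two models are close in total variation.
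\end{abstract}

\section{Introduction}
Graph classification problems arise in chemistry, neuroscience and the study of social networks. A standard approach is to map each graph to a vector with a graph convolutional network (GCN)~\cite{kipf} or another message passing network. In each layer, every vertex combines the features of its neighbors. The final features are pooled and passed to a classifier. One would like to know how many layers a given problem requires.

Magner, Baranwal and Hero~\cite{mbh} proposed to study depth through a hypothesis test between two random graph models, in which the tester sees only the embedding. Their hard instances are stochastic block models that are far apart in cut distance but have the same expected degrees. Their lower bounds concern dense graphs, norm-bounded weights, a restricted class of activations and an output perturbed by noise. They asked what would change with more general nonlinearities, other embedding dimensions and sparse graphs.

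We answer these questions for networks without vertex identifiers and block models in which all vertices have the same expected degree. There is a critical depth that depends only on the size and density of the graph. Below it, no choice of nonlinearity or dimension does better than guessing. At the critical depth, dimension one and random weights suffice.

\subsection{Prior Work}
Message passing is bounded in power by the Weisfeiler--Leman (WL) algorithm~\cite{xu,morris}. This describes which \emph{graphs} can be separated. It does not say which \emph{distributions} can be, since two large independent samples almost never have the same WL colors. Limit theories~\cite{keriven,boker} show that a fixed continuous network has the same limit on all the models considered here. They leave open whether a network chosen for the sample size can exploit fluctuations around that limit. Depth for vertex classification with informative features is studied in~\cite{baranwal}.

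Local information often identifies the vertices of a random graph~\cite{bes,mosselross,grs,rvz}. The closest result is due to Johnston, Kronenberg, Roberts and Scott~\cite{jkrs}. They show that reconstruction of an Erd\H{o}s--R\'enyi graph from its balls of radius three has a threshold at degree of order $\log^2n/(\log\log n)^3$. Our three-layer upper bound is a block model version of theirs, and our upper bounds for three or more layers all use the overlap method of~\cite{mosselross}. Failure of reconstruction does not imply failure of testing, so these works do not give our lower bounds.

We borrow several other tools. These are the colored configuration model~\cite{bordenave}, local coupling with a labeled tree~\cite{mns}, enumeration of graphs by degrees~\cite{mw91,mw97,gmw}, the local lemma for matchings~\cite{lu}, centered nonbacktracking walk counts (see~\cite{bmr}), and injectivity of analytic activations on multisets~\cite{amir,bravo}. Our two-layer argument is inspired by the hybrid arguments used for streaming lower bounds~\cite{kks}. Lemma~\ref{lem:balls} is related to the approximate independence of permutation mixtures~\cite{han}.

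\subsection{Our Contributions}
Our main result, Theorem~\ref{thm:lower}, gives for every $K$ a degree $d_K$ below which $K$ layers carry asymptotically no information about the model. Theorem~\ref{thm:upper} shows that $K$ layers suffice above $d_K$, and Proposition~\ref{prop:gcn} realizes this with a plain GCN. Corollary~\ref{cor:depth} lists the resulting depths.

\subsubsection{Relations between the lower and upper bounds}
Two mechanisms produce the thresholds. First, the block proportions fluctuate by about $n^{-1/2}$. Each layer amplifies the trace of this fluctuation, which becomes detectable when $d^K\gg\sqrt n$. This mechanism is optimal for $K=1$ and $K=2$. Second, once the entropy of the color of a vertex exceeds $\log n$, colors act as names, and one more layer reveals almost all edges. This mechanism is optimal for every $K\ge3$.

\section{Notation and Model}
\subsection{Graph Convolutional Networks}
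The WL colors of a graph are defined as follows. The color $c_0(v)$ is the same for all vertices, and $c_{k+1}(v)$ is the multiset of colors $c_k(u)$ of the neighbors of $v$. Thus $c_1$ is the degree, and $c_{k+1}$ determines $c_k$. Equivalently, $c_k(v)$ is the isomorphism class of the tree of nonbacktracking walks of length at most $k$ from $v$. We write $\bc_k=(c_k(v))_{v\in[n]}$ and call the corresponding multiset its \emph{histogram}.

A $K$-layer message passing network starts with the same feature at each vertex. In each layer it replaces a feature by an arbitrary function of that feature and the multiset of neighboring features. These functions may depend on $n$ and on the models being tested. By induction, the final feature of $v$ is a function of $c_K(v)$. One example is the GCN with adjacency matrix $A$ and scalar weights $w_\ell$:
\begin{equation}\label{eq:gcn}
M^{(0)}=\mathbf 1,\qquad M^{(\ell)}=\tanh(AM^{(\ell-1)}w_\ell),\qquad H^{(K)}=\tfrac1n\mathbf 1^TM^{(K)}.
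\end{equation}
Using degrees as initial features or in the normalization of $A$ counts as at most one extra layer.

\subsection{Graphons}
A \emph{regular block model} $W=(\pi,B)$ consists of a positive probability vector $\pi$ on $[q]$ and a symmetric $q\times q$ matrix $B$ with positive entries, such that $B\pi=\mathbf 1$. We identify it with the step function on $[0,1]^2$ that has steps of lengths $\pi_i$ and values $B_{ij}$. Up to scaling, this is a graphon with constant degree function. The cut distance is
\[
d_{cut}(W_0,W_1)=\inf_\phi\sup_{S,T}\Big|\int_{S\times T}\big(W_0(x,y)-W_1(\phi(x),\phi(y))\big)\,dx\,dy\Big|,
\]
where $\phi$ ranges over measure-preserving bijections.

To sample a graph at degree $d$, draw independent labels $\sigma_1,\dots,\sigma_n$ from $\pi$, and join $u$ and $v$ independently with probability $dB_{\sigma_u\sigma_v}/n$. The constant model gives the Erd\H{o}s--R\'enyi graph. Any two regular block models form a $0$-exceptional pair in the terminology of~\cite{mbh}.

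The models and $K$ are fixed as $n\to\infty$. We always assume that $d=d(n)$ is at least a fixed positive power of $\log n$, and that all edge probabilities are at most $1/2$. Constants $c,C>0$ may depend on these fixed data. The notation $\Ot$ hides an absolute power of $\log n$, and ``w.h.p.'' means with probability $1-o(1)$.

\subsection{Main Hypothesis Testing Problem}
One of two models $W_0,W_1$ is selected by a fair coin, and a graph is sampled from it. A test must name the model from the output of a $K$-layer network. Let $\TV^{(K)}(W_0,W_1)$ be the total variation distance between the two laws of $\bc_K$. Every such test has error probability at least $(1-\TV^{(K)}(W_0,W_1))/2$.

\section{Main Results}
Define
\[
d_1=n^{1/2},\qquad d_2=n^{1/4},\qquad
d_K=\Big(\frac{\log n}{(\log\log n)^{3/2}}\Big)^{2/(2K-5)}\quad(K\ge3).
\]

\begin{theorem}[Probability of error lower bound]\label{thm:lower}
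There is an absolute constant $C_0$ with the following property. Suppose that $K\le2$ and $d\le d_K/(\log n)^{C_0}$, or that $K\ge3$ and $d=o(d_K)$. Then any two regular block models satisfy
\[
\TV^{(K)}(W_0,W_1)\to0.
\]
Hence every test based on any $K$-layer network has error probability at least $1/2-o(1)$.
\end{theorem}

\begin{remark}
The linear GCN of~\cite{mbh} outputs $\frac1n\mathbf 1^T\hat A^K$, where $\hat A$ is the random walk matrix. This vector is a function of $\bc_{K+1}$, and the stationary distribution to which it converges is a function of $\bc_1$. Theorem~\ref{thm:lower} applies to both without added noise. It does not cover nonlinear networks given vertex identifiers, which can encode the whole graph in one layer.
\end{remark}

\begin{theorem}[Distinguishability]\label{thm:upper}
Let $W_0,W_1$ be regular block models with $d_{cut}(W_0,W_1)>0$, and suppose that $d/d_K\to\infty$. If $K\le2$, suppose also that $W_0$ is constant. Then a test based on the histogram of $\bc_K$ has error probability $o(1)$.
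\end{theorem}

\begin{proposition}[An untrained GCN suffices]\label{prop:gcn}
For almost every $(w_1,\dots,w_K)\in(0,1)^K$ and every $n$, the number $H^{(K)}$ in \eqref{eq:gcn} determines the histogram of $\bc_K$ among graphs on $n$ vertices.
\end{proposition}

\begin{remark}
Proposition~\ref{prop:gcn} is a variant of results in~\cite{amir,bravo} and uses exact arithmetic. A wide network can instead average indicator vectors of the colors. Its output entries are multiples of $1/n$, so it tolerates output noise smaller than $1/(2n)$.
\end{remark}

\begin{corollary}[The exact depth]\label{cor:depth}
The least number of layers that distinguishes a nonconstant regular block model from the Erd\H{o}s--R\'enyi model with error $o(1)$ is
\[
K^*=\begin{cases}
1,& d=n^\gamma,\quad 1/2<\gamma<1,\\
2,& d=n^\gamma,\quad 1/4<\gamma<1/2,\\
3,& d=n^\gamma,\quad 0<\gamma<1/4,\\
\lceil 1/\alpha+5/2\rceil,& d=(\log n)^\alpha,\quad\alpha>0.
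\end{cases}
\]
With $K^*-1$ layers the optimal error tends to $1/2$. In the last two cases, the same holds for every pair of regular block models at positive cut distance.
\end{corollary}

\section{Proofs}
For Theorem~\ref{thm:lower}, the triangle inequality lets us compare a model $P$ with the Erd\H{o}s--R\'enyi model $Q$. Since $\bc_K$ determines $\bc_{K-1}$, after passing to subsequences there are three cases:
\[
K=1,\ d\ge n^{1/5};\qquad K=2,\ d\ge\log^2n;\qquad K\ge2,\ d\le\log^2n.
\]
They are treated in Sections~\ref{sec:one}, \ref{sec:two} and \ref{sec:many}. We write $\eps=\sqrt{\log n/n}$ and $y_v=e_{\sigma_v}-\pi\in\mathbb R^q$. Regularity gives
\begin{equation}\label{eq:total}
\sum_{u,v}B_{\sigma_u\sigma_v}=n^2+\Big(\sum_vy_v\Big)^TB\Big(\sum_vy_v\Big).
\end{equation}

\subsection{Preliminaries}
We use the local limit theorem in the following form~\cite{richter}. Let $S_m$ be a sum of $m$ i.i.d.\ integer vectors with a fixed finite support, mean $\mu$, and covariance $\Gamma$ of rank $\varrho$. If $x$ is a possible value of $S_m$ and $z=(x-m\mu)/\sqrt m$ satisfies $|z|\le m^{1/6}$, then
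\begin{equation}\label{eq:llt}
\Pr(S_m=x)=\frac{C}{\sqrt{m^{\varrho}\det^+\Gamma}}\exp\Big(-\tfrac12z^T\Gamma^+z+O\Big(\frac{1+|z|^3}{\sqrt m}\Big)\Big).
\end{equation}
Here $\Gamma^+$ and $\det^+\Gamma$ are the pseudoinverse and pseudodeterminant, and $C$ depends only on the support. The estimate is uniform over laws whose point masses are bounded below.

The \emph{Poisson version} of a model has a Poisson number of edges between $u\ne v$, with mean $dB_{\sigma_u\sigma_v}/n$, and a Poisson number of loops at $u$, with mean $dB_{\sigma_u\sigma_u}/(2n)$. Colors count neighbors with multiplicity, and loops twice.

Fix $k$ and partition the vertices by $(c_k(v),\sigma_v)$. Let $Y^+$ record $\sigma$, $\bc_k$, and the number of half-edges from each vertex to each part. It determines $\bc_{k+1}$.

\begin{lemma}\label{lem:rewire}
Given $Y^+$, the Poisson version is generated by independent uniform matchings of half-edges, one for each unordered pair of parts (possibly equal).
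\end{lemma}
\begin{proof}
Any such matchings give each vertex the same multiset of neighboring parts. By induction on $j\le k$ they reproduce $c_j$, and hence $Y^+$. The probability of a multigraph with this value of $Y^+$ is proportional to $1/(\prod_{u<v}A_{uv}!\prod_u2^{l_u}l_u!)$, where $l_u$ counts loops. So is the number of matchings that produce it.
\end{proof}

The next lemma transfers our bounds to simple graphs. A \emph{collision} is a loop or a pair of parallel non-loop edges. Suppose a pair of parts carries $S\ge1$ edges, with maximum degrees $s,s'$ on its two sides. Give it the weight $\eta=\min(1,ss'/S)$. Let $\zeta$ be the expected sum, over all collisions, of the weight of the pair containing the collision.

\begin{lemma}\label{lem:simple}
If $d^3=o(n)$ and $\zeta\,d\log n\to0$, then the laws of $Y^+$ in a model and in its Poisson version are at total variation distance $o(1)$.
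\end{lemma}
\begin{proof}
Let $Z$ count collisions. Given $\sigma$, conditioning on $Z=0$ produces independent edges with probabilities $p/(1+p)$ in place of $p=dB_{\sigma_u\sigma_v}/n$. This law is at squared Hellinger distance $O(d^3/n)$ from the model, so we may use it instead. Direct calculation gives $\log\Pr(Z=0\mid\sigma)=-\E[Z\mid\sigma]+O(d^3/n)$.

Call a pair of parts \emph{heavy} if $\eta>c$, for a small constant $c$. Let $Y'$ consist of $Y^+$ and the edges of the heavy pairs. Let $\mathcal B$ be the event that a heavy pair has a collision, so that $\Pr(\mathcal B)\le\zeta/c$.

In any other pair, each possible collision is an event $E$ of probability $O(\eta)$. The possible collisions $E'\sim E$ that share a half-edge with it have total probability $O(\eta)$. The local lemma for uniform matchings~\cite{lu} states that if $\Pr(E)\le x_E\prod_{E'\sim E}(1-x_{E'})$ for all $E$, then no event occurs with probability at least $\prod_E(1-x_E)$. We take $x_E=(1+C\eta)\Pr(E)$. Outside $\mathcal B$, the likelihood ratio $L=\Pr(Z=0\mid Y')/\Pr(Z=0\mid\sigma)$ therefore satisfies
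\[
\log L\ge U-U',\qquad U=\E[Z\mid\sigma]-\E[Z\mid Y'],\qquad \E|U'|=O(\zeta+d^3/n).
\]
Given $\sigma$, the variable $Z$ is a sum of independent nonnegative variables whose second moments total $O(d^2)$. Hence $\Pr(Z\le\E[Z\mid\sigma]-x)\le e^{-cx^2/d^2}$, and
\[
\E[U1_{\mathcal B}]=\E[(\E[Z\mid\sigma]-Z)1_{\mathcal B}]\le\Pr(\mathcal B)\,d\log n+o(1)=o(1).
\]
Since $\E U=0$ and $\E L=1$, we obtain $\E[(L-1-\log L)1_{\mathcal B^c}]\le o(1)$. Thus $L\to1$ in probability.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}: One Layer}\label{sec:one}
\begin{lemma}\label{lem:balls}
Let $d\le\sqrt n/\log^2n$ and $m=\Theta(nd)$. Let $(n_i)$ and $(m_i)$ have sums $n$ and $m$, with $n_i/n$ and $m_i/m$ equal to $\pi_i+O(\eps)$. Choose $\sigma$ uniformly with block sizes $(n_i)$, and throw $m_i$ balls independently and uniformly onto the vertices of label $i$.

The occupancy vector is at total variation distance $o(1)$ from that of $m$ uniform balls on $[n]$. Its mutual information with $\sigma$ is $O(d\log n)$. Both statements also hold for two such experiments that share $\sigma$, compared with two independent uniform ones.
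\end{lemma}
\begin{proof}
For uniform balls, let $E_\sigma$ be the event that the label totals are $(m_i)$. Its probability $a$ does not depend on $\sigma$ and is at least $e^{-Cd\log n}$. Given $\sigma$, our experiment has density $1_{E_\sigma}/a$. This proves the information bound.

One plus the $\chi^2$ divergence of the mixture equals the mean of $\Pr(E_\sigma\cap E_{\sigma'})/a^2$ over independent $\sigma,\sigma'$. Let $R$ be the distance between the joint empirical law of $(\sigma_v,\sigma'_v)$ and the product of its marginals. The numerator and denominator are probabilities that $m$ i.i.d.\ vectors $(e_i,e_{i'})$ have the same prescribed sum, under these two laws. The laws have equal means, and $|z|^2=O(d\log n)$. For $R\le c$, \eqref{eq:llt} gives
\[
\Pr(E_\sigma\cap E_{\sigma'})/a^2\le\exp(CRd\log n+o(1)).
\]
For $R>c$ this follows from the trivial bound $1/a$. Since $\Pr(R>x)\le Ce^{-cnx^2}$, the mean is at most $1+o(1)$. With two experiments, two such ratios are multiplied.
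\end{proof}

Now let $n^{1/5}\le d\le\sqrt n/\log^2n$. Condition on the labels and on the number of edges between each pair of labels. We claim that the degree sequence of each resulting graph or bipartite graph is asymptotically that of independently thrown endpoints. We argue as in~\cite{mw97}.

The likelihood ratio is proportional to the probability that the configuration model with the given degrees is simple. Write $S$ for the degree sum on a side, and $S_j,T_j$ for the sums of $j$th falling powers of the degrees on the two sides. When all degrees are $O(d)$, the logarithm of that probability is
\[
-\frac{S_2}{2S}-\frac{S_2^2}{4S^2}-\frac{S_2^2S_3}{2S^4}+\frac{S_2^4}{4S^5}+\frac{S_3^2}{6S^3}+O(d^3/S)
\]
for graphs~\cite{mw91}, and
\[
-\frac{S_2T_2}{2S^2}-\frac{S_2T_2}{2S^3}+\frac{S_3T_3}{3S^3}-\frac{S_2T_2(S_2+T_2)}{4S^4}-\frac{S_2^2T_3+S_3T_2^2}{2S^4}+\frac{S_2^2T_2^2}{2S^5}+O(d^6/S^2)
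\]
for bipartite graphs~\cite{gmw}, provided that the error terms tend to zero. They do here, as $S=\Theta(nd)$.

Let $\bar d$ be the average degree on a side. In both experiments, the Chernoff and Chebyshev inequalities give w.h.p.
\[
\max_v|\deg v-\bar d|\le\sqrt d\log n,\qquad\Big|\sum_v(\deg v-\bar d)^2-S\Big|\le d\sqrt n\log n.
\]
On this set, $S_2,T_2$ are fixed up to a relative error $\Ot(1/(d\sqrt n))$, and $S_3,T_3$ up to a relative error $\Ot(d^{-3/2})$. Each displayed term is $O(d^2)$, and those containing $S_3$ or $T_3$ are $O(d^3/n)$. So the likelihood ratio is constant up to a factor $1+o(1)$ on a set of probability $1-o(1)$ under both laws. This proves the claim.

By regularity, the label totals satisfy the hypothesis of Lemma~\ref{lem:balls} w.h.p. Thus, given the number of edges, the degree sequence is asymptotically uniform multinomial under both $P$ and $Q$. Given $\sigma$, the number of edges is within $O(d/n)$ in total variation of a Poisson variable. By \eqref{eq:total}, its mean is w.h.p.\ $dn/2+O(d\log n)$. As $d\log n=o(\sqrt{dn})$, the edge counts under $P$ and $Q$ are also at distance $o(1)$. \hfill$\square$

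\subsection{Proof of Theorem~\ref{thm:lower}: Two Layers}\label{sec:two}
Let $\log^2n\le d\le n^{1/4}/(\log n)^{C_0}$. We randomize the edges one at a time while preserving the degrees. The effect of one step is controlled by the following lemma.

\begin{lemma}\label{lem:var}
Let $\omega$ be a uniform bijection between two sets of size $t\ge2$, partitioned into classes of sizes $t_a$ and $t'_b$. Let $\beta$ record, for each element of either set, the class of its partner. Let $\Pi,\Pi'$ be the projections that average over classes. For any $t\times t$ matrix $\Sigma$ with blocks $\Sigma^{ab}$,
\[
\Var\E\Big[\sum_h\Sigma_{h,\omega(h)}\,\Big|\,\beta\Big]\le\frac Ct\big(\|\Sigma\Pi'\|_F^2+\|\Pi\Sigma\|_F^2\big)+C\sum_{a,b}\frac{\|\Sigma^{ab}\|_F^2}{\max(t,t_at'_b)}.
\]
\end{lemma}
\begin{proof}
Write $\Sigma=\Sigma\Pi'+\Pi\Sigma(1-\Pi')+\Sigma^\circ$. For the first two terms use Hoeffding's bound $\Var\sum_hX_{h,\omega(h)}\le\|X\|_F^2/(t-1)$~\cite{hoeffding}.

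Each block of $\Sigma^\circ$ has zero row and column sums, and norm at most $\|\Sigma^{ab}\|_F$. Let $N_{ab}$ count the matched pairs between $a$ and $b$. The block contributes $1/N_{ab}$ times the sum of the $N_{ab}\times N_{ab}$ submatrix selected by $\beta$. Given $(N_{ab})$, the restrictions of $\beta$ to the classes on the two sides are independent uniform arrangements. Averaging over either of its two classes annihilates a contribution, so distinct contributions are orthogonal.

The sum of a centered vector $x$ over a uniform $N$-subset of $t_a$ coordinates has second moment at most $N|x|^2/t_a$. Applying this to rows and to columns bounds the second moment of a contribution by $\Pr(N_{ab}\ge1)\|\Sigma^{ab}\|_F^2/(t_at'_b)$. Finally, $\Pr(N_{ab}\ge1)\le\min(1,t_at'_b/t)$.
\end{proof}

\subsubsection{The interpolation}
Work in the Poisson version and orient the edges at random. With $\ell=\frac12\min B_{ij}$, split the intensity as $\ell+(B-\ell)$. List the $m_0$ arcs of the first kind and then the others, each in random order, for a total of $m$. Number the outgoing and incoming half-edges at each vertex at random, and call them \emph{slots}.

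Let $D$ list all in-degrees and out-degrees. The graph is a bijection $\omega$ from out-slots to in-slots. A \emph{class} is the set of vertices with a given total degree. Let $\beta(\omega)$ record the class of the partner of every slot. Then $(D,\beta(\omega))$ determines $\bc_2$.

With probability $1-O(n^{-10})$, the following hold.
\begin{enumerate}
\item[(a)] $m_0,m=\Theta(nd)$, and the block proportions are $\pi+O(\eps)$.
\item[(b)] All entries of $D$ are $d/2+O(\sqrt{d\log n})$, so there are $M=O(\sqrt{d\log n})$ classes.
\item[(c)] Among any $s$ consecutive arcs, the tail labels and the head labels have frequencies $\pi+O(\sqrt{\log n/\min(s,n)})$.
\end{enumerate}
Property (c) uses regularity. By Lemma~\ref{lem:balls} and \eqref{eq:total}, the laws of $D$ under $P$ and $Q$ are at distance $o(1)$.

For $m_0\le t\le m$, call the slots of the first $t$ arcs the \emph{pool}. Obtain $\omega_t$ from $\omega$ by rematching the pool uniformly. The first $m_0$ arcs have independent uniform endpoints, so $(D,\omega_{m_0})$ has the law of $(D,\omega)$. At the other end, $\omega_m$ is uniform given $D$, as under $Q$. It therefore suffices to bound the sum of the distances between $\beta(\omega_{t-1})$ and $\beta(\omega_t)$, conditionally on data that include $D$.

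\subsubsection{Information about the labels}
Let $\F$ record $D$, $m_0$, the sequence of label pairs of the arcs, and the numbers of vertices, out-slots and in-slots of each label in each class. Given $\F$, the restrictions $\sigma_b$ of $\sigma$ to the classes $b$ are independent, since the likelihood depends on $\sigma$ only through these counts. Given also $\sigma$, the arcs are assigned to out-slots and in-slots by two independent uniform label-preserving bijections.

For $\mathcal G\supseteq\F$, let $I_b(\mathcal G)$ be the relative entropy of the conditional law of $\sigma_b$ with respect to $\pi^{\otimes b}$. Superadditivity and Pinsker's inequality give
\begin{equation}\label{eq:pinsker}
\sum_{v\in b}|\E[y_v\mid\mathcal G]|^2\le2I_b(\mathcal G).
\end{equation}
The mutual information between $\sigma$ and $\F$ is $O(d\log n)$. Indeed, the block sizes contribute $O(\log n)$, and $m_0$ and the label pairs then contribute nothing. The degrees contribute $O(d\log n)$ by Lemma~\ref{lem:balls}, and the class counts $O(M\log n)$. Exceptions to (a)--(c) are negligible because $\sigma$ takes only $q^n$ values. By Markov's inequality we may fix $\F$ satisfying (a)--(c) and
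\[
J:=\sum_bI_b(\F)+d\log^2n=\Ot(d).
\]
Let $\gamma_b$ be $\eps$ plus the distances from $\pi$ of the label frequencies of the out-slots and of the in-slots in $b$. These frequencies are $\F$-measurable, so \eqref{eq:pinsker} and (b) imply
\begin{equation}\label{eq:gamma}
\sum_b|b|\gamma_b^2\le CJ.
\end{equation}

Fix $t$. The \emph{tag} of a slot is $*$ if it lies in the pool, and is the class of its partner otherwise. Let $\F_t$ add to $\F$ all tags and the label counts of the pool slots in each class and direction. Writing $I_b=I_b(\F_t)$, we claim that
\begin{equation}\label{eq:info}
\E[I_b\mid\F]\le I_b(\F)+C\big(d|b|J/n+M\log n\big).
\end{equation}

To prove this, put $\rho(*)=t/m$, and let $\rho(a)$ be $1-t/m$ times the fraction of all in-slots that lie in class $a$. Let $\rho_i$ be the law of the tag of an out-slot with label $i$, given $\F$ and $\sigma$. By (c), the ratios $\rho_i/\rho$ are bounded and satisfy
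\[
\frac{\rho_i(*)}{\rho(*)}=1+O(\eps),\qquad
\frac{\rho_i(a)}{\rho(a)}=1+O\Big(\gamma_a+\sqrt{\frac{\log n}{\min(m-t,n)}}\Big).
\]
(When $t=m$, only the tag $*$ occurs.) Hence $\chi^2(\rho_i\|\rho)\le CJ/n$ by \eqref{eq:gamma}.

Suppose that $b$ has $k_i$ out-slots of label $i$, of which $X_{ia}$ have tag $a$. Then $X_{ia}$ has mean $k_i\rho_i(a)$. Its variance is at most twice its mean, because it results from two successive samplings without replacement.

Now reveal the tail class and head class of every arc. These are independent of $\sigma$ given $\F$, and they determine the counts $X_{ia}$ and the counts in $\F_t$. Given them and $\sigma$, the tags are uniformly arranged within each class, label and direction, independently. So only the tags in $b$ carry information about $\sigma_b$. By the entropy estimate for multinomial coefficients, the relative entropy of the outgoing tags in $b$ with respect to i.i.d.\ tags from $\rho$ is at most
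\[
\sum_{i,a}\frac{(X_{ia}-k_i\rho(a))^2}{k_i\rho(a)}+CM\log n.
\]
This has mean at most $C(d|b|J/n+M\log n)$. The incoming tags are treated in the same way. The reference law does not depend on $\sigma_b$, so these quantities bound the added mutual information. This proves \eqref{eq:info}.

\subsubsection{One step of the interpolation}
Let arc $t$ have labels $(i,j)$. Given $\F_t$ and $\sigma$, its endpoints are independent and uniform among the pool out-slots of label $i$ and the pool in-slots of label $j$. The sizes $N,N'$ of these sets are $\F$-measurable and are $\Theta(t)$ by (c). The bijection $\omega_{t-1}$ keeps this arc and rematches the rest of the pool. Given $\F_t$, its density with respect to $\omega_t$ at a pool matching $\varpi$ is therefore
\[
\frac{t}{NN'}\sum_h\Pr(\sigma_h=i,\ \sigma_{\varpi(h)}=j\mid\F_t),
\]
where a slot stands for its vertex. Put $\Sigma_{uv}=\E[y_{u,i}y_{v,j}\mid\F_t]$. The sum differs from $\sum_h\Sigma_{h,\varpi(h)}$ by a quantity that does not depend on $\varpi$. Thus step $t$ costs at most $C\sqrt{V_t}/t$ in total variation, where $V_t$ is the variance in Lemma~\ref{lem:var}.

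Hypergeometric tail bounds give two further facts, with failure probability $O(n^{-10})$ at each step. Each vertex has $\Theta(d)$ pool slots in each direction. Also, the frequency of label $j$ among the pool in-slots of $b$ is $\pi_j+\delta_b$, where $|\delta_b|\le C(\gamma_b+\sqrt{\log n/(d|b|)})$, and likewise for out-slots. These events are $\F_t$-measurable. Their failures cost $o(1)$ in total, and we set $V_t=0$ when they fail.

For an in-slot $g$ in $b$, we have $(\Sigma\Pi')_{hg}=\delta_b\E[y_{h,i}\mid\F_t]$. By \eqref{eq:pinsker} and \eqref{eq:gamma},
\[
\frac1t\|\Sigma\Pi'\|_F^2\le\frac Cn\Big(\sum_bI_b\Big)\Big(\sum_bd|b|\delta_b^2\Big)\le\frac{CdJ}{n}\sum_bI_b.
\]
The same bound holds for $\Pi\Sigma$.

Revealing one label $\sigma_u$ increases the expectation of $I_b$ by at most $\log q$. Applying \eqref{eq:pinsker} after doing so gives $\sum_{v\in b}\Sigma_{uv}^2\le C(I_b+1)$ for every $u$. For $|a|\le|b|$, the $(a,b)$ term in Lemma~\ref{lem:var} is consequently at most
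\[
C(I_b+1)\min\big(d|a|/n,\,1/|b|\big)\le C(I_b+1)\min\big(\sqrt{d/n},\,1/|b|\big).
\]
The case $|a|>|b|$ is symmetric. Summing and using \eqref{eq:info}, we find that uniformly in $t$,
\[
\E[V_t\mid\F]\le C\Big(\frac{d^2J^2}{n}+MJ\sqrt{\frac dn}+\frac{M^2dJ}{n}\Big)=\Ot\Big(\frac{d^4}{n}+\frac{d^2}{\sqrt n}\Big).
\]
This is $o(1)$ if $C_0$ is large enough. Since $\sum_{m_0<t\le m}1/t=O(1)$, the theorem follows for the Poisson versions.

\subsubsection{Return to simple graphs}
We check Lemma~\ref{lem:simple} with $k=1$. Condition on $\sigma$ and on the number of neighbors of each label at each vertex. With probability $1-O(n^{-10})$, these numbers are all $\Theta(d)$ and there are $\Ot(\sqrt d)$ parts. The graph is then a union of uniform matchings of size $\Theta(nd)$.

A uniform perfect matching is a uniform bijection between the halves of a random split, so hypergeometric tail bounds apply to all these matchings. With probability $1-O(n^{-10})$, every pair of parts $a,b$ has
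\[
s\le C(d|b|/n+\log n),\qquad s'\le C(d|a|/n+\log n),\qquad S\ge cd|a||b|/n-C\log n.
\]
Hence
\[
\eta\le C\log^2n\cdot\min\Big(1,\ \frac dn+\frac1{|a|}+\frac1{|b|}+\frac n{d|a||b|}\Big).
\]
The expected number of parallel pairs between $a$ and $b$ is $O(|a||b|d^2/n^2)$, and that of loops in $a$ is $O(|a|d/n)$. We sum over the parts, using $\min(1,x)\le\sqrt x$ for the last term in the case of loops. This gives $\zeta=\Ot(d^3/n+d/\sqrt n)$, so $\zeta\,d\log n\to0$ under both $P$ and $Q$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}: Polylogarithmic Degrees}\label{sec:many}
Here many vertices may have unique colors, and the network may see many individual edges. We show that these edges form a forest of small trees, and that the remaining likelihood ratio is nearly constant.

\subsubsection{The local tree and its entropy}
Let $\T$ be the Galton--Watson tree with Poisson$(d)$ offspring. Label its root from $\pi$, and give a child of a vertex of label $i$ the label $j$ with probability $B_{ij}\pi_j$. The shape of $\T$ is independent of the root label and is the same for all models.

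To \emph{explore to depth $r$} from some roots is to reveal all edges with an endpoint at distance less than $r$ from them, together with the labels of their endpoints. Put $\Delta=\log^6n$.

\begin{lemma}\label{lem:local}
Let $d\le\log^5n$ and $r=o(\log n/\log\log n)$. In a model or its Poisson version, explore to depth $r$ from $n^{o(1)}$ given roots with given labels.

Each forest of maximum degree at most $\Delta$ has $1+O(n^{-1+o(1)})$ times its probability under independent copies of $\T$. The two laws are at total variation distance at most $n^{-1+o(1)}$. If $f(v)$ depends on the exploration from $v$ and $|f|\le n^{o(1)}$, then
\begin{equation}\label{eq:lln}
\E\Big(\sum_vf(v)-n\E f(\T)\Big)^2\le n^{1+o(1)}.
\end{equation}
\end{lemma}
\begin{proof}
Such a forest has $s=n^{o(1)}$ vertices, of which $s_0$, say, lie at depth less than $r$. Its probability under copies of $\T$ is $e^{-ds_0}\prod(dB_{ij}\pi_j)/|\mathrm{Aut}|$, where the product is over parent--child pairs.

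In the graph, sum over its embeddings. By regularity, each outside vertex avoids the $s_0$ inner vertices with probability $1-ds_0/n+O(d^2s^2/n^2)$, independently. This gives the same expression times $1+O(d^2s^2/n)$. Degrees above $\Delta$ have probability $n^{-\omega(1)}$. For \eqref{eq:lln}, expand the square and use two roots.
\end{proof}

In applications of \eqref{eq:lln}, we set $f=0$ when the exploration meets a degree above $\Delta$. This has a negligible effect.

Let $p_j(T)$ be the probability that the first $j$ generations of $\T$ are isomorphic to those of $T$, ignoring labels. Put $\iota_j=-\log p_j$ and
\[
h_1=\log d,\qquad h_j=d^{j-3/2}(\log d)^{3/2}\quad(j\ge2).
\]
For polylogarithmic $d$ and $K\ge3$, the ratio $h_{K-1}/\log n$ has order $(d/d_K)^{K-5/2}$. For the rest of this section, $k=K-1$ and $d\le\log^2n$. The hypothesis of the theorem gives $h_k=o(\log n)$.

\begin{lemma}\label{lem:entropy}
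If $\theta=\log d/(4h_k)$, then $\E e^{\theta\iota_k(\T)}\le d^C$.
\end{lemma}
\begin{proof}
The Poisson$(\mu)$ mass function $P_\mu$ satisfies $\sum_xP_\mu(x)^{1/2}\le1+C\sqrt\mu$. By Jensen's inequality,
\begin{equation}\label{eq:renyi}
\log\sum_xP_\mu(x)^{1-\vartheta}\le2\vartheta\log(1+C\sqrt\mu)\qquad(0\le\vartheta\le1/2).
\end{equation}
We show that $a_j:=\log\E e^{\theta\iota_j}\le C\theta h_j$ for $j\le k$. The case $j=1$ is \eqref{eq:renyi}.

A tree of depth two is specified by the number of children of the root that have $x$ children, for each $x$. These numbers are independent Poisson variables with means $\mu_x=dP_d(x)$. In $\sum_x\log(1+C\sqrt{\mu_x})$, the terms with $|x-d|\le C\sqrt{d\log d}$ total $O(h_2)$. The others total $O(1)$ by the Chernoff bound. This proves the case $j=2$.

For $j\ge3$, ordering the children shows that $\iota_j$ is at most $\iota_1$ plus the sum of $\iota_{j-1}$ over their subtrees. Cauchy--Schwarz then gives $a_j\le C\theta h_1+\frac d2(e^{2a_{j-1}}-1)$. Since $a_{j-1}\le C\theta h_{j-1}=o(1)$, the induction is complete.
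\end{proof}

\subsubsection{Rare edges}
The \emph{type} of a half-edge from $u$ to $v$ is $\tau=(c_k(u),c_k(v))$. Let $\nu_\tau$ be the expected number of half-edges of type $\tau$ at the root of $\T$. Equivalently, $\nu_\tau/d$ is the probability that an edge joining the roots of two independent copies of $\T$ has type $\tau$. In particular, reversing $\tau$ does not change $\nu_\tau$.

Put $\delta=\sqrt{h_k/\log n}=o(1)$. Call a type, or an edge of that type, \emph{rare} if $\nu_\tau<n^{-\delta}$, and \emph{common} otherwise. There are at most $dn^\delta=n^{o(1)}$ common types. Let $F$ be the graph of rare edges on $[n]$.

\begin{lemma}\label{lem:forest}
There is $r=o(\log n/\log\log n)$ such that, in the Poisson version, $F$ is w.h.p.\ a forest with no path of length $9r$. The expected number of collisions in $F$ is $d^{-\omega(1)}$.
\end{lemma}
\begin{proof}
Take a path or cycle with $l\ge1$ edges, and attach an independent copy $T_w$ of $\T$ to each of its vertices $w$. We claim that
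\begin{equation}\label{eq:spine}
\Pr(\text{all $l$ edges are rare})\le d^{-cl/\delta}.
\end{equation}
Suppose that $T$ has root degree $x$, and that $T'$ is obtained by giving the root one more child, with subtree $T''$. The numbers of children with the various subtrees are independent Poisson variables. Also $p_j(T)\le P_d(x)\le(1+d)/(1+x)$. Therefore
\[
p_j(T')\ge p_j(T)\frac{d\,p_{j-1}(T'')}{1+x}\ge\tfrac12p_j(T)^2p_{j-1}(T'').
\]
Unroll a cycle into a periodic path, which preserves colors. For an edge $e$, the quantity $\nu_{\tau(e)}$ is at least the product of $p_k$ over the two trees on its sides. Apply the last inequality at most $k$ times in each direction along the path, and use $\iota_j\le\iota_k$. Over all edges, each $T_w$ is used at most $2k$ times. Hence
\[
\sum_e\log(1/\nu_{\tau(e)})\le C\sum_w(1+\iota_k(T_w)).
\]
If all edges are rare, the left side exceeds $l\delta\log n$. Since $\theta\delta\log n=\log d/(4\delta)$, Markov's inequality and Lemma~\ref{lem:entropy} prove \eqref{eq:spine}.

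Let $r=\lceil C\delta\log n/\log d\rceil$ with $C$ large, and note that $r\to\infty$. The Mecke formula for Poisson processes expresses the expected number of rare cycles in terms of a cycle added to an independent copy of the graph. With Lemma~\ref{lem:local}, it bounds the expected number of cycles in $F$ of lengths $1,\dots,9r$ by
\[
\sum_{l\le9r}(Cd)^l\big(d^{-cl/\delta}+n^{-1+o(1)}\big)=d^{-\omega(1)}.
\]

The root of $\T$ starts a rare path of length $r$ with probability at most $d^{r-cr/\delta}\le n^{-2}$. By the relative estimate in Lemma~\ref{lem:local}, w.h.p.\ every vertex that starts such a path in the graph has a cycle of length at most $4r$ within its ball of radius $2r$. Moreover, w.h.p.\ no ball of radius $11r$ contains two cycles. Indeed, the expected number of minimal connected subgraphs with two cycles and $O(r)$ edges is at most $(Cd)^{O(r)}/n$.

Every vertex of a rare path of length $9r$ would thus lie within distance $2r$ of a single cycle of length at most $4r$, inside a unicyclic ball. Such a path has length at most $8r$, a contradiction. This also excludes the longer cycles.
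\end{proof}

We can now check Lemma~\ref{lem:simple}. By \eqref{eq:lln}, except with probability $n^{-1+o(1)}$, every common type has $n^{1-o(1)}$ edges for each pair of labels. All these pairs of parts then have $\eta\le n^{-1+o(1)}$. With Lemma~\ref{lem:forest}, this gives $\zeta=d^{-\omega(1)}$. So it remains to compare the Poisson versions.

\subsubsection{The likelihood ratio}
Let $Y$ record $\bc_k$, the graph $F$, and the number $D_{v\tau}$ of half-edges of each common type $\tau$ at each vertex $v$. It determines $\bc_K$. If $F$ is a forest, regularity shows that
\[
\mu_Y(\sigma)=\prod_v\pi_{\sigma_v}\prod_{uv\in F}B_{\sigma_u\sigma_v}
\]
is a probability measure. It has marginals $\pi$, and different trees of $F$ are independent under it. Let $\xi$ be the vector, of dimension $n^{o(1)}$, with components
\[
\xi_0=n^{-1/2}\sum_vy_v,\qquad\xi_\tau=(n\nu_\tau)^{-1/2}\sum_vD_{v\tau}y_v\quad(\tau\text{ common}).
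\]
By Lemma~\ref{lem:rewire} for $Q$, and by \eqref{eq:total},
\begin{equation}\label{eq:lr}
\frac{P(Y,\sigma)}{Q(Y)}=\mu_Y(\sigma)g_Y(\sigma),\qquad g_Y=e^{-d\,\xi_0^TB\xi_0/2}\prod_\tau f_\tau.
\end{equation}
The product is over common types up to reversal. The factor $f_\tau$ is the mean of $\prod B_{\sigma_u\sigma_v}$ over a uniform matching of the corresponding half-edges.

Call $Y$ \emph{typical} if the following hold.
\begin{itemize}
\item All degrees are at most $\Delta$, and $F$ is a forest with no path of length $9r$.
\item $|\sum_vD_{v\tau}/(n\nu_\tau)-1|\le n^{-1/3}$ for every common $\tau$.
\item The covariance matrix of $\xi$ under $\mu_Y$ is entrywise within $n^{-1/3}$ of a matrix $\Gamma_n$, defined next.
\end{itemize}
Under the first condition, each covariance entry is a sum over pairs of vertices in the same tree of $F$. It therefore has the form $n^{-1}\sum_vf(v)$, where $|f|\le n^{o(1)}$ and $f(v)$ depends only on the unlabeled exploration to depth $10r$. We set $f(v)=0$ if the component of $v$ violates that condition, and let the entry of $\Gamma_n$ be $\E f(\T)$. By \eqref{eq:lln} and Lemma~\ref{lem:forest}, $Y$ is typical w.h.p.\ under \emph{both} $P$ and $Q$.

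Since the root label of $\T$ is independent of its shape, \eqref{eq:lln} also provides $R=n^{o(1)}$, with $R\ge1$, such that $P(|\xi|\le R)\to1$.

To estimate $f_\tau$, fix a matching and label the two ends of each edge independently of the other edges. Use either the law $(\pi_i\pi_jB_{ij})$ or the law $(\pi_i\pi_j)$. Then $f_\tau$ is the ratio of the probabilities of the observed label counts under these two laws. The counts are taken separately on the two sides, unless $\tau$ equals its reversal. The two laws have the same support and give the same mean counts.

Thus \eqref{eq:llt} yields a quadratic polynomial $\Psi$, independent of $Y$ and with coefficients at most $n^{o(1)}$, such that
\[
\log g_Y=\Psi(\xi)+o(1)\qquad\text{uniformly for typical $Y$ and $|\xi|\le2R$}.
\]
Take a smooth radial cutoff $0\le\psi\le1$ that equals $1$ for $|\xi|\le R$ and $0$ for $|\xi|\ge2R$. Put
\[
\Phi=\psi\Psi-(1-\psi)\Big(\log n+\sup_{|x|\le2R}|\Psi(x)|\Big).
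\]
The derivatives of $\Phi$ of orders one to three are bounded by some $\Lambda=n^{o(1)}$, with $\Lambda\ge1$. For typical $Y$,
\begin{equation}\label{eq:sandwich}
(1-o(1))\,g_Y1_{|\xi|\le R}\le e^{\Phi(\xi)}\le(1+o(1))\,g_Y+1/n.
\end{equation}

We claim that $\E_{\mu_Y}e^{\Phi(\xi)}=(1+o(1))\kappa_n$, uniformly over typical $Y$, for a deterministic $\kappa_n$. We use a multiplicative form of Lindeberg's replacement argument. Under $\mu_Y$, the vector $\xi$ is a sum of at most $n$ independent centered vectors, one for each tree of $F$. Each has norm at most $b=n^{-1/2+o(1)}$.

Let $X$ be one of them, and let $X'$ be a centered Gaussian with the same covariance. The third derivative of $e^\Phi$ at $x+x'$ is at most $5\Lambda^3e^{\Phi(x)+\Lambda|x'|}$, and $\E e^{\Phi(x+X')}\ge e^{\Phi(x)-\Lambda b}$. Taylor's theorem therefore gives
\[
\E e^{\Phi(x+X)}=\big(1+O(\Lambda^3b^3)\big)\,\E e^{\Phi(x+X')}\qquad\text{for all }x.
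\]
Since $n\Lambda^3b^3=o(1)$, we may replace $\xi$ by a Gaussian vector at the cost of a factor $1+o(1)$.

Now interpolate linearly between the covariances of two typical values of $Y$. Gaussian integration by parts bounds the logarithmic derivative of $\E e^\Phi$ by $C(\dim\xi)^2\Lambda^2n^{-1/3}=o(1)$. This proves the claim.

We do not need to compute $\kappa_n$. By \eqref{eq:lr} and the first inequality in \eqref{eq:sandwich},
\[
1-o(1)=P(Y\text{ typical},\ |\xi|\le R)\le(1+o(1))\kappa_n.
\]
The second inequality now gives $P(Y)/Q(Y)=\E_{\mu_Y}g_Y\ge1-o(1)$ for every typical $Y$. Hence the total variation distance $\E_Q(1-P(Y)/Q(Y))_+$ tends to zero. This completes the proof of Theorem~\ref{thm:lower}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:upper}}
\subsubsection{One or two layers}
Here $d^{2K}\gg n$. Put $p=d/n$ and $\bar A_{uv}=A_{uv}-p$ for $u\ne v$. Let $U_K$ be the sum of $\prod\bar A_e$ over the nonbacktracking walks of length $2K$ in the complete graph. Splitting each walk at its midpoint gives
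\[
U_K=\sum_v\Big[\Big(\sum_{u\ne v}w_{uv}\Big)^2-\sum_{u\ne v}w_{uv}^2\Big].
\]
Here $w_{uv}=\bar A_{uv}$ for $K=1$, and $w_{uv}=\bar A_{uv}(\deg u-(n-1)p-\bar A_{uv})$ for $K=2$. So $U_K$ is determined by the histogram of $\bc_K$.

Write $B_{ij}-1=\sum_s\lambda_s\phi_s(i)\phi_s(j)$, with the $\phi_s$ centered and orthonormal under $\pi$. Split $\bar A_{uv}$ into its conditional mean $p(B_{\sigma_u\sigma_v}-1)$ and a noise term of variance $O(p)$.

Consider first the self-avoiding walks, with the mean chosen on every edge. Their sum is a $U$-statistic in the labels. Every nonzero component of its Hoeffding decomposition involves both endpoints. Keeping the component that involves only the endpoints gives
\[
d^{2K}\Big(\sum_s\lambda_s^{2K}(g_s^2-1)+o_{\Pr}(1)\Big),\qquad g_s=n^{-1/2}\sum_v\phi_s(\sigma_v).
\]

Next choose noise on $f\ge1$ edges that form $j$ subpaths and leave $e$ endpoints of the walk uncovered. In the second moment, the two walks must share their noise edges. By regularity, each uncovered endpoint of the first walk must also occur in the second. The second moment is therefore
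\[
O\big(n^{f+j}\,n^{2(2K+1-f-j)-e}\,p^{4K-f}\big)=O\big(d^{4K-f}n^{2-j-e}\big).
\]
This is $O(nd^{2K})$ if all edges are noise, and $O(d^{4K-1})$ otherwise. Both are $o(d^{4K})$.

For $K=2$ there are three other shapes. Triangles with a repeated edge contribute $O(d^3)$ in absolute mean. For four-cycles and for triangles with a pendant edge, any $f$ edges span at least $f$ vertices. Their noise terms thus have second moment $O(d^{8-f})$. By the law of large numbers, their mean terms are $d^4(\sum_s\lambda_s^4+o_{\Pr}(1))$ and $o_{\Pr}(d^4)$, respectively.

It follows that $U_K/d^{2K}\to0$ in probability under the constant model. Under $W_1$, it converges in law to a nonconstant quadratic polynomial in independent Gaussians, which has no atom. Comparing $|U_K|/d^{2K}$ with a threshold that tends to zero slowly enough gives the test.

\subsubsection{Three or more layers}
Put $k=K-1$. It suffices to show that w.h.p.\ all but $o(n)$ vertices have a unique color $c_k$. In that case the histogram of $\bc_K$ determines the subgraph induced by the uniquely colored vertices. Since $\E\sum_v(\deg v)^2=O(nd^2)$, only $o(nd)$ edges are missing.

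Bernstein's inequality and a union bound over $4^n$ pairs of vertex sets show that all cuts are w.h.p.\ within $O(n\sqrt d)$ of their conditional means. So the recovered graph, padded with isolated vertices and multiplied by $n/d$, converges to the true model in cut distance. The test selects the nearer model.

Suppose first that $d\ge\log^5n$. Fix $u\ne v$. Let $S$ consist of the neighbors of $u$ that are neither equal nor adjacent to $v$. Let $S'$ consist of the other vertices adjacent to neither $u$ nor $v$, excluding $u$ and $v$. With probability $1-e^{-cd}$, we have $|S|=\Theta(d)$ and $|S'|=\Theta(n)$.

Reveal the labels and all edges except those between $S$ and $S'$. This determines $c_2(v)$, and the event $c_2(u)=c_2(v)$ prescribes the multiset of degrees in $S$. These degrees are conditionally independent. By Fourier inversion, their residues modulo $l=\lfloor d^{1/4}\rfloor$ are uniform up to a factor $1+O(le^{-c\sqrt d})$. Any given histogram of residues thus has probability at most $C\sqrt d\,(Cl/d)^{l/2}=n^{-\omega(1)}$. So w.h.p.\ all colors $c_2$ are distinct.

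Suppose now that $d\le\log^5n$, so that $h_k\gg\log n$. We establish two properties of $\T$.

\emph{First, $p_k(\T)\le n^{-2}$ w.h.p.} In the proof of Lemma~\ref{lem:entropy}, at least $c\sqrt{d\log d}$ of the means $\mu_x$ exceed $d^{1/4}$. Hence $\max_Tp_2(T)\le e^{-ch_2}$. W.h.p.\ all offspring numbers in the first $k$ generations lie in $[d/2,2d]$. The truncation at depth $k-2$ then has at least $(d/2)^{k-2}$ leaves and at most $\exp(Cd^{k-2}\log d)$ automorphisms. A union bound over isomorphisms of this truncation gives
\[
\log p_k(\T)\le Cd^{k-2}\log d-cd^{k-2}h_2\le-2\log n.
\]

\emph{Second, w.h.p.\ no other vertex within distance $2k$ of the root has its color.} Fix a candidate $u$. Consider the vertices at depth $k-1$ outside the branch of the root that contains $u$. On the event above there are at least $d/4$ of them, and their descendants do not affect $c_k(u)$. Given the rest of the tree, equality of colors prescribes the multiset of their offspring numbers. Taking residues modulo $4k+3$ bounds its probability by $O(d^{-2k-1})$. The expected number of candidates is $O(d^{2k})$.

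Call a vertex of the graph \emph{good} if its exploration to depth $3k$ is a tree with these two properties and degrees at most $\Delta$. Call it \emph{tangled} if its exploration to depth $k$ is not a tree with degrees at most $\Delta$. By Lemma~\ref{lem:local}, w.h.p.\ there are $n-o(n)$ good vertices and $o(n)$ tangled ones.

Consider pairs consisting of a good vertex and an untangled vertex of the same color, at distance more than $2k$. By the same lemma, their expected number is at most
\[
2n^2\sum_{T:\,p_k(T)\le n^{-2}}p_k(T)^2\le2.
\]
Discard the good vertices in these pairs. Each remaining good vertex can share its color only with tangled vertices, and each tangled vertex spoils at most one of them. Hence $n-o(n)$ colors are unique. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:gcn}}
For distinct $x>0$, the functions $w\mapsto\tanh(wx)$ are linearly independent, because the largest $x$ gives the pole nearest to zero. So two distinct multisets of positive numbers have different sums of $\tanh(wx)$ for all but countably many $w$.

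The vector $AM^{(0)}$ lists the degrees. Suppose that $(AM^{(\ell-1)})_v$ is an injective function of $c_\ell(v)$, over all finite graphs, and is positive at nonisolated vertices. There are countably many finite multisets of colors. Hence, for almost every $w_\ell$, the sum of $M^{(\ell)}$ over any set of nonisolated vertices determines their multiset of colors $c_\ell$.

Applying this to neighborhoods continues the induction. Applying it to all nonisolated vertices at $\ell=K$ proves the proposition, since $n$ determines the number of the remaining vertices. \hfill$\square$

\section{Conclusions and future work}
For block models with equal expected degrees, we have located the degree at which each fixed depth begins to distinguish models. The location is exact up to constants for three or more layers, and up to logarithmic factors for one or two. In a graph of degree $n^{1/5}$, for example, two layers see nothing of the block structure, whereas three layers determine the graph.

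Several questions remain. Our lower bounds use finitely many labels, and we do not know whether they hold for every regular graphon. Above $n^{1/4}$, three layers distinguish every pair of our models, but we have determined when fewer suffice only if one model is constant. It would be interesting to find the limiting error probability inside the critical windows. Finally, the one-dimensional network relies on exact arithmetic, and the depth required under a joint constraint on dimension and precision is not settled here.

\end{document}
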